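# On Forbidden Subsequences for the Cyclic Jacobi Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that no finite list of forbidden subsequences characterizes the cyclic orderings for which one cycle of the real symmetric Jacobi method removes a fixed fraction of the off-diagonal sum of squares. For every even $n\ge 6$ there are orderings on $n$ indices that lack this property under the usual angle rule and acquire it when any one index is deleted. They come from an exact criterion, the acyclicity of a directed graph, for orderings obtained by applying Nazareth's recursive procedure to blocks of two indices. No finite list characterizes convergence either, when convergence is required for every choice of annihilating angles in $[-\pi/4,\pi/4]$.

## 1. INTRODUCTION

Two results about a single cycle of the Jacobi method stand side by side in Nazareth's paper [3]. The first is due to Hansen [2]. If the ordering contains a subsequence
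$$(p,q),\ (r,t),\ (p,r),\ (q,t),\ (p,t),\ (q,r),\tag{1}$$
then a cycle may remove an arbitrarily small fraction of the off-diagonal sum of squares. The second is Nazareth's own. For a recursively defined class $\mathcal C$, which includes the row and column orderings of Forsythe and Henrici [1], every cycle removes a fixed fraction. We ask whether the gap between these results can be closed by adding finitely many subsequences to (1).

Shroff and Schreiber [6] and Hari and Begović Kovač [8] proved convergence for further classes, by relating an ordering through shifts and interchanges to one that reduces the sum of squares uniformly in one cycle. Begović Kovač and Hari [9, 10] settled the case $n=4$, where the usual method always converges although single cycles may be arbitrarily slow. The examples of slow cycles in [2, 9] rest on four indices, and we know of no earlier example that needs more.

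The answer to our question is no: there are minimal examples of every even order $n\ge6$ (Theorem 2). Allowing shifts and interchanges does not change the answer. Nor does asking only for convergence, provided that it is required for every choice of annihilating angles in $[-\pi/4,\pi/4]$ (Theorem 3 and its corollary). The last proviso matters, and we return to it at the end.

Section 2 fixes notation and shows that the angles of one cycle may be treated as free parameters. Section 3 develops a class of orderings from $\mathcal C$. In Sec. 4 we decide exactly which of them give a uniform reduction (Theorem 1), and in Sec. 5 we turn to convergence.

## 2. THE CYCLIC JACOBI METHOD

All matrices are real. A *cyclic ordering* is a list of the $N=n(n-1)/2$ unordered pairs of indices. The rotation on $(i,j)$ through $\phi$ replaces rows $r_i,r_j$ by
$$c\,r_i+s\,r_j,\qquad -s\,r_i+c\,r_j\qquad(c=\cos\phi,\ s=\sin\phi),$$
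and acts in the same way on the columns. Naming the two indices in the other order changes the sign of $\phi$.

Starting from a symmetric matrix $A_0$, step $t$ applies the rotation on the current pair $(i,j)$ to $A_{t-1}$ and produces $A_t$. The element $a_{ij}$ of $A_{t-1}$ is the *rotated element* $p_t$. An angle is *admissible* if $|\phi|\le\pi/4$ and it annihilates this element, that is,
$$(a_{ii}-a_{jj})\sin2\phi=2a_{ij}\cos2\phi .$$
If $a_{ii}\ne a_{jj}$, there is exactly one admissible angle. The *standard rule*, used in [3], takes that angle, and takes $(\pi/4)\operatorname{sgn}a_{ij}$ if $a_{ii}=a_{jj}$.

Write $S(A)=\sum_{i<j}a_{ij}^2$. An admissible step has three familiar properties.

**Fact 1:** It adds $p_t\tan\phi$ to $a_{ii}$ and subtracts the same amount from $a_{jj}$.

**Fact 2:** $S(A_t)=S(A_{t-1})-p_t^2$.

**Fact 3:** The off-diagonal part of $A_t$ is obtained from that of $A_{t-1}$ by setting the rotated element to zero and then applying the rotation.

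Following Henrici and Zimmermann [4], we use Fact 3 to define a linear process. Fix arbitrary angles $\phi=(\phi_1,\dots,\phi_N)$. From a symmetric matrix $E_0$ with zero diagonal, the prescription in Fact 3 produces matrices $E_1,\dots,E_N$ with zero diagonal, and rotated elements $p_1,\dots,p_N$. We write
$$P(\phi)E_0=(p_1,\dots,p_N).$$
Thus $P(\phi)$ is a linear map between spaces of dimension $N$.

**Terminology.**

1. An ordering is *contracting* if there is a $\rho<1$ such that $S(A_N)\le\rho S(A_0)$ for all $A_0$ and all admissible angles. By Facts 1 and 2, $A_t$ then converges to a diagonal matrix.
2. An ordering *stalls* if, under the standard rule, $S(A_N)/S(A_0)$ can be arbitrarily close to $1$. By Fact 2, this happens exactly when the conclusion of [3, Lemma 5] fails for every positive constant.
3. The *restriction* of an ordering to a set $I$ of indices is the sublist of pairs contained in $I$.
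4. A *null run* is a linear process with $E_0\neq0$ in which all rotated elements vanish. Each of its steps is an orthogonal similarity.

In the Jacobi method the angles depend on the matrix. Our first lemma shows that this dependence gives no protection against a null run.

**Lemma 1.** *(a) If there is no null run with all $|\phi_t|\le\pi/4$, the ordering is contracting.*

*(b) If there is a null run with all $|\phi_t|<\pi/4$, the ordering stalls.*

*Proof.* (a) By compactness, $\|P(\phi)E\|^2\ge\eta S(E)$ on the closed cube of angles, for some $\eta>0$. Now use Facts 2 and 3.

(b) Let $P(\phi^*)E^*=0$ with $E^*\ne0$ and all $|\phi_t^*|<\pi/4$. For $\phi$ near $\phi^*$ and $d\in\mathbb R^n$, put $d^{(0)}=d$. If step $t$ rotates $(i,j)$, put
$$g_t=d_i^{(t-1)}-d_j^{(t-1)},\qquad q_t=\tfrac12 g_t\tan2\phi_t .$$
Form $d^{(t)}$ by adding $q_t\tan\phi_t$ to the $i$th component of $d^{(t-1)}$ and subtracting it from the $j$th.

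This operation preserves $d_i+d_j$ and divides $d_i-d_j$ by $\cos2\phi_t$, so it is an invertible linear map. Each $g_t$ is therefore a nonzero linear form in $d$. Fix $d$ so that all $g_t$ are nonzero at $\phi^*$, and hence near $\phi^*$. Write $q(\phi)=(q_1,\dots,q_N)$.

Suppose that $P(\phi)E=q(\phi)$, and apply the standard rule to $A_0=\operatorname{diag}(d)+E$. By induction on $t$ and Facts 1 and 3, the rotated elements are the $q_t$, the angles are the $\phi_t$, and the diagonals are the $d^{(t)}$. Hence
$$S(A_0)-S(A_N)=\|q(\phi)\|^2,$$
which is bounded near $\phi^*$. It remains to find such solutions $E$ of arbitrarily large norm.

If $q(\phi^*)$ lies in the range of $P(\phi^*)$, take $\phi=\phi^*$ and add a large multiple of $E^*$ to any solution.

Otherwise, note that $\det P(\phi)$ is analytic and is nonzero at $\phi=0$. We may therefore let $\phi\to\phi^*$ through points where $P(\phi)$ is nonsingular. The solutions $E=P(\phi)^{-1}q(\phi)$ are unbounded, since a limit point would solve $P(\phi^*)E=q(\phi^*)$. $\square$

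## 3. THE CLASS OF DOUBLED ORDERINGS

We recall the class $\mathcal C$ of [3]. A single index has the empty ordering. A longer interval of indices is split into two nonempty intervals $G_1$ and $G_2$, and its ordering is the concatenation $HLT$. Here $H$ and $T$ are orderings from $\mathcal C$ for $G_1$ and $G_2$. To form $L$, one chooses one of the two groups and pairs each of its members in turn with all members of the other. The members may be taken in any order, and so may the partners of each.

In particular, $\mathcal C$ contains the orderings by rows and by columns, with an arbitrary order inside each row or column.

### 3.1. Procedure D

Let $n=2m$, and divide the indices into $m$ *blocks* of two. A *doubled ordering* is any list that the following procedure can return.

**Step A:** Order the pairs of blocks by an ordering from $\mathcal C$.

**Step B:** In each pair of blocks, call one block $\{i,j\}$ the *source* and the other block $\{p,q\}$ the *target*. The indices within each block may be named in either order. Replace the pair of blocks by one of the lists
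$$(p,i),\ (p,j),\ (q,i),\ (q,j)\qquad\text{(straight)},$$
$$(p,i),\ (p,j),\ (q,j),\ (q,i)\qquad\text{(turned)}.$$
We call this list the *meeting* of the two blocks.

*Comment:* These are the lists $L$ that the definition of $\mathcal C$ permits for two groups of size two.

**Step C:** Insert the *inner pair* of each block, formed by its own two indices, at the beginning, at the end, or between two meetings.

To a doubled ordering we attach a directed graph $D$, whose vertices are the turned meetings. There is an arc $\gamma\to\gamma'$ when both of the following hold:

1. The target of $\gamma$ is the source of $\gamma'$.
2. In the list, $\gamma$ lies between the inner pair of that block and $\gamma'$.

An arc points forward in the list if the inner pair comes first, and backward if it comes last.

### 3.2. Example

Take the blocks $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and the ordering
$$(3,4),\ \underbrace{(3,1),(3,2),(4,2),(4,1)}_{\gamma_1},\ \underbrace{(1,5),(1,6),(2,6),(2,5)}_{\gamma_3},\ \underbrace{(5,3),(5,4),(6,4),(6,3)}_{\gamma_2},\ (1,2),\ (5,6).$$
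All three meetings are turned. The block $\{3,4\}$ gives the forward arc $\gamma_1\to\gamma_2$. The blocks $\{5,6\}$ and $\{1,2\}$ give the backward arcs $\gamma_2\to\gamma_3$ and $\gamma_3\to\gamma_1$.

Thus $D$ is a directed triangle. We shall see that this ordering stalls, although all its proper restrictions are contracting.

**Remark.** If all inner pairs are placed at the beginning, every arc points forward, and $D$ has no directed cycle.

## 4. PROOF OF THE CRITERION

### 4.1. Summary

We follow one element for each block, the one in the position of its inner pair. In a null run these $m$ elements obey a closed system of linear relations. Each vanishes at its own inner pair, and can become nonzero only at a turned meeting, under the influence of another. A null run therefore requires a closed chain of influences, which is a directed cycle of $D$. Conversely, any directed cycle can be made to carry a null run.

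### 4.2. Notation

For blocks $a$ and $b$, let $E_{ab}$ be the corresponding $2\times2$ submatrix of the current matrix in the linear process. The off-diagonal element of $E_{aa}$ is the *signal* of $a$. It changes only at meetings involving $a$ and at the inner pair of $a$. Throughout this section all cosines are nonzero.

We begin with the effect of one meeting. Denote its four cosines and sines by $c_l,s_l$, with the pairs oriented as in Step B.

**Lemma 2.** *Suppose that the four rotated elements of a meeting vanish. Let $x,y$ be the signals of the source and target before it, and $x',y'$ the signals after it. Then*
$$x'=\frac{c_2c_4}{c_1c_3}\,x,\qquad y'=\frac{c_3c_4}{c_1c_2}\,y+\kappa x,\tag{2}$$
*where $\kappa=0$ for a straight meeting, and*
$$\kappa=\frac{s_2s_4}{c_1}-\frac{s_1s_3c_4}{c_1^2}\tag{3}$$
*for a turned meeting. If $x=y=0$, the $4\times4$ principal submatrix on the two blocks vanishes throughout the meeting. In all cases, the product of the four rotations has nonsingular diagonal blocks.*

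*Proof.* Write $[uv]_l$ for the $(u,v)$ element after $l$ rotations. We have $[pi]_1=[pj]_1=[pj]_2=0$. Undoing the first rotation gives
$$x=s_1[pj]_1+c_1[ij]_1=c_1[ij]_1 .$$
The second rotation then gives
$$[pi]_2=s_2x/c_1,\qquad z:=[ij]_2=c_2x/c_1 .$$
The same reasoning for the last two rotations gives $x'=c_4z/c_3$.

Undoing the first two rotations in row $q$ gives
$$y=c_1c_2[pq]_2-c_1s_2[qj]_2-s_1[qi]_2 .$$
For a straight meeting, the third and fourth rotated elements and the final signal satisfy
$$[qi]_2=0,\qquad c_3[qj]_2+s_3z=0,\qquad y'=c_4\bigl(c_3[pq]_2+s_3[pi]_2\bigr).$$
For a turned meeting they satisfy
$$[qj]_2=0,\qquad c_3[qi]_2+s_3z=0,\qquad y'=c_4c_3[pq]_2+s_4[pi]_2 .$$
Eliminating $[pq]_2$ yields (2) and (3). If $x=y=0$, the same equations show that all six elements vanish after two rotations, and hence throughout.

Finally, the diagonal block of the product belonging to the target is triangular, with diagonal $c_1c_2,\ c_3c_4$. The block belonging to the source is a product of two triangular matrices, with determinants $c_1c_2$ and $c_3c_4$. $\square$

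The next lemma shows that the signals account for every null run. It is a qualitative block version of Lemmas 1–5 of [3]. Nonsingular diagonal blocks take the place of nonzero cosines, as in Drmač [7].

**Lemma 3.** *If all rotated elements and all signals vanish throughout the cycle, then $E_0=0$.*

*Proof.* By Lemma 2, $E_{ab}=0$ at the meeting of $a$ and $b$. Rotations on inner pairs do not change which of the submatrices $E_{ab}$ vanish, so we may disregard them.

Consider the meeting of $h$ and $b$, with product of rotations $W$, and let $f$ be a third block. The new value of $E_{bf}$ is $W_{bh}E_{hf}+W_{bb}E_{bf}$, and $W_{bb}$ is nonsingular. Hence, if $E_{hf}=0$ before the meeting and $E_{bf}=0$ after it, both vanish before and after. Repeated use of this gives the following statement.

> $(\ast)$ Let $h$ meet distinct blocks $b_1,\dots,b_r$ in succession, and let $f$ be another block. Suppose that $E_{hf}=0$ at the start and that every $E_{b_lf}=0$ at the end. Then all these submatrices vanish at both the start and the end.

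We now use induction on the number of blocks, the case of one block being trivial. Write the ordering of Step A as $HLT$. By induction, the principal submatrix on $G_1$ vanishes at the start of $L$, and that on $G_2$ vanishes at its end.

Suppose that $L$ consists of rows, each pairing one block $h\in G_1$ with all of $G_2$. The other case reduces to this one by reading the process backward and interchanging $G_1$ and $G_2$.

1. Suppose that the principal submatrix on $G_2$ vanishes at the end of row $h$. For $f\in G_2$, apply $(\ast)$ to the part of the row after the meeting of $h$ and $f$. This shows that $E_{hf}=0$ at the end of the row. Thus the principal submatrix on $\{h\}\cup G_2$ vanishes at the end of the row, and by similarity at its start.

2. Working backward through the rows, we obtain this conclusion for every $h\in G_1$. In particular, the principal submatrix on $G_2$ vanishes at the start of $L$.

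3. Fix $f\in G_1$. By part 2, $E_{bf}=0$ for all $b\in G_2$ at the start of row $f$. At the start of any earlier row $h$ we have $E_{hf}=0$, because neither block has yet taken part in $L$. Applying $(\ast)$ to these earlier rows, from last to first, shows that $E_{bf}=0$ at the start of $L$.

The whole matrix therefore vanishes at the start of $L$. It is similar to $E_0$. $\square$

Call a turned meeting *live* if the signal of its source is nonzero there. By (2), it does not matter whether the signal is measured before or after the meeting.

**Lemma 4.** *In every null run, $D$ has a directed cycle consisting of live meetings.*

*Proof.* The signal of a block $a$ vanishes just before and just after its inner pair. By (2), it can pass between zero and nonzero values only at a live meeting with target $a$. Hence, wherever this signal is nonzero, a live meeting with target $a$ lies between that place and the inner pair of $a$.

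By Lemma 3 some signal is nonzero, so there is a live meeting. The same observation shows that every live meeting has a live predecessor in $D$. Since $D$ is finite, these meetings contain a directed cycle. $\square$

For the converse we must pass a signal around a cycle without loss, using angles smaller than $\pi/4$. Equation (3) allows this.

**Lemma 5.** *If $D$ has a directed cycle, there is a null run with all $|\phi_t|<\pi/4$.*

*Proof.* Let $c=(\sqrt{17}-1)/4$ and $s=\sqrt{1-c^2}$. Then $c>1/\sqrt2$ and $2s^2=c$. At a turned meeting, take all four cosines equal to $c$, and take
$$s_1=s_2=\sigma s,\qquad s_3=-s,\qquad s_4=s,\qquad \sigma=\pm1 .$$
The relations (2) become
$$x'=x,\qquad y'=y+\sigma x.\tag{4}$$

1. Fix a directed cycle $\Gamma$. For each block $a$ and each side of its inner pair, consider the meetings of $\Gamma$ on that side with target $a$. If there are any, *select* the one nearest the inner pair. Prescribe the signal of $a$ to be $1$ beyond a selected meeting, as seen from the inner pair, and $0$ elsewhere.

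2. At a selected meeting use the angles above. Take $\sigma=1$ if the meeting follows the inner pair of its target, and $\sigma=-1$ if it precedes it. Set all other angles equal to zero.

   The source of a selected meeting has prescribed signal $1$ there, because the meeting has a predecessor in $\Gamma$. Thus the prescribed signals satisfy (4) at the selected meetings. They are constant across all other meetings, as (2) requires, and they vanish at the inner pairs.

3. For these angles, consider the linear map that sends $E_0$ to its $m$ initial signals and the $4\binom m2$ rotated elements of the meetings. These are $N$ numbers in all. If they all vanish, then by (2) the signals remain zero, and so do the rotated elements at the inner pairs. Lemma 3 gives $E_0=0$. The map is therefore bijective.

4. Choose $E_0$ with the prescribed initial signals and with zero rotated elements at all meetings. By (2) and induction along the list, its signals are the prescribed ones throughout. Hence the rotated elements at the inner pairs also vanish. Some signal takes the value $1$, so $E_0\ne0$. $\square$

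We can now state the criterion.

**Theorem 1.** *A doubled ordering is contracting if $D$ has no directed cycle, and stalls if $D$ has one. Its restriction to a set $I$ of indices is contracting unless $D$ has a directed cycle all of whose source blocks are contained in $I$.*

*Proof.* The first sentence follows from Lemmas 1, 4 and 5.

If the restriction to $I$ is not contracting, it has a null run with all $|\phi_t|\le\pi/4$, by Lemma 1(a). Border its matrices with zeros, and use the angle zero at every pair not contained in $I$. This gives a null run for the whole ordering, in which each block not contained in $I$ has signal zero throughout. Now apply Lemma 4. $\square$

**Theorem 2.** *Let $n=2m\ge6$. There are at least $1!\,2!\cdots(m-1)!$ cyclic orderings on $n$ indices that stall and have all their proper restrictions contracting.*

*Proof.* In Step A, order the blocks by rows, with any order inside each row. This can be done in $1!\,2!\cdots(m-1)!$ ways.

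Number the blocks modulo $m$. Let $\gamma_a$ be the meeting of $a$ and $a+1$, and make it turned, with source $a$ and target $a+1$. Make all other meetings straight. Put the inner pair of $a$ at the beginning if $\gamma_{a-1}$ precedes $\gamma_a$, and at the end otherwise.

Then $D$ is the single cycle $\gamma_1\to\cdots\to\gamma_m\to\gamma_1$, and every block occurs in it as a source. Theorem 1 gives both assertions. $\square$

Even after division by $n!$ to allow for renumbering, this gives $\exp\{(\tfrac18+o(1))n^2\log n\}$ minimal examples. None of them contains Hansen's subsequence (1).

## 5. FAILURE OF CONVERGENCE

Two orderings are *weakly equivalent* [6, 8] if one can be obtained from the other by cyclic shifts and by interchanges of neighbouring disjoint pairs.

The examples of Theorem 2 depend on where the cycle begins. Shifting their final inner pairs to the front makes them contracting. We now remove this dependence by constructing a null run that returns to its initial matrix.

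### 5.1. Notation

Fix $0<\theta<\pi/4$. Denote the indices of a block $a$ by $a^+$ and $a^-$, and give the block a *mass* $\mu_a\ge0$. It is *empty* if $\mu_a=0$ and *loaded* otherwise. We use the matrices
$$A=uv^T+vu^T,\tag{5}$$
where $u$ has the components $\sqrt{\mu_a}$ in the positions $a^+$, $v$ has the same components in the positions $a^-$, and all other components are zero.

Nonzero angles will occur only on pairs of indices with the same sign. Such rotations keep $u$ supported on the plus indices and $v$ on the minus indices. Thus the diagonal of $A$ stays zero, and its only possibly nonzero elements are the products $u_{a^+}v_{b^-}$. Whenever the rotated element is zero, every angle in $[-\pi/4,\pi/4]$ is admissible.

The rotated elements vanish in each of the following three situations.

1. The inner pair of an empty block, or a meeting involving an empty block, is passed with zero angles.

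2. A loaded block $a$ *fills* an empty block $b$. The meeting is
   $$(b^-,a^+),\ (b^-,a^-),\ (b^+,a^-),\ (b^+,a^+),$$
   with angles $0,\psi,0,\psi$, where $0<\psi\le\theta$. The first rotated element vanishes because $v_{b^-}=0$ at that moment, and the third because $u_{b^+}=0$. The masses $(\mu,0)$ become $(\mu\cos^2\psi,\ \mu\sin^2\psi)$.

3. A block $a$ *drains* a loaded block $b$. This is the preceding operation run backward, with the list reversed and the angles negated. It transfers all the mass of $b$ to $a$, and it is possible whenever $\mu_b\le\mu_a\tan^2\theta$.

In both 2 and 3 the meeting is turned, with source $a$ and target $b$.

Two blocks meet only once in a cycle, so we move mass through intermediaries. Some blocks will be called *stores* and the others *carriers*. A carrier $z$ starts empty, performs one of the following operations on distinct stores, and ends empty.

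**Move$(X,Y)$:** $X$ fills $z$, and then $Y$ drains $z$.

**Open$(X,Y,Z)$:** $X$ fills $z$, then $z$ fills the empty store $Y$, and then $Z$ drains $z$.

**Close$(X,Y,Z)$:** $X$ fills $z$, then $z$ drains $Y$, and then $Z$ drains $z$.

A Move can transfer any amount that is sufficiently small compared with $\mu_X$ and $\mu_Y$. Finitely many Moves can therefore transfer any amount less than $\mu_X$ to a loaded store $Y$.

Open is possible whenever $X$ and $Z$ are loaded, by using small amounts. Close is possible whenever $\mu_Y$ is sufficiently small compared with $\mu_X$ and $\mu_Z$. Each operation, run backward, is again one of the three.

### 5.2. The Construction

Every block must be empty when its inner pair is rotated, and this includes the blocks that are loaded initially. We arrange that emptying one of these, $Q_0$, requires a long chain of fillings.

**Theorem 3.** *For every $k\ge2$ and every $0<\theta<\pi/4$ there is a cyclic ordering with the following properties.*

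*(i) Its restriction to any set of at most $k$ indices is contracting.*

*(ii) There are a nondiagonal symmetric matrix $A_0$ and admissible angles with $|\phi_t|\le\theta$ such that $A_N=A_0$.*

*(iii) The ordering stalls, and so does every ordering weakly equivalent to it.*

*Proof.* The stores are $Q_0,R',R,Q_1,\dots,Q_k$. Initially $Q_0$ has mass $1$, $R'$ has mass $\tan^2\theta$, and all other blocks are empty. Let $A_0$ be the matrix (5) for these masses.

1. First $Q_0$ drains $R'$. Then $Q_0$ fills $R$, leaving the masses $1$ and $\tan^2\theta$ in $Q_0$ and $R$.

2. Using a new carrier for each operation, perform
   $$\mathrm{Open}(Q_{j-1},Q_j,R),\qquad j=1,\dots,k.$$
   By finitely many Moves, transfer nearly all the mass of $Q_0$ and $R$ to $Q_k$. Make the remainders small enough that we can then perform
   $$\mathrm{Close}(Q_k,R,Q_{k-1}),\qquad \mathrm{Close}(Q_k,Q_0,Q_{k-1}).$$
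   Call the moment after these operations the *midpoint*. At the midpoint $Q_0$, $R$ and $R'$ are empty.

3. Run the operations of part 2 backward, in reverse order, with new carriers and with $R'$ in place of $R$. This restores the initial masses.

4. We now embed these meetings in a doubled ordering. Number the stores in the order listed above, followed by the carriers in order of use. In Step A take the ordering by columns, so that each block in turn meets all earlier ones.

   The first meeting is that of $Q_0$ and $R'$, and the meeting of $Q_0$ and $R$ occurs in the next column. In the column of a carrier, put the two or three meetings of its operation last, in the required order.

   Every meeting not specified in parts 1–3 then involves an empty block. Make it straight, and give it zero angles.

   Put the inner pair of $R'$ just after the first meeting, that of $Q_0$ at the midpoint, and all other inner pairs at the beginning. Each block is empty at its inner pair. All rotated elements vanish and the masses return to their initial values, which proves (ii).

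5. Consider any directed cycle of $D$. It must contain a backward arc. Such an arc joins two meetings that precede the inner pair of their common block. Only one meeting precedes the inner pair of $R'$, so that block must be $Q_0$.

   Before the midpoint, $Q_0$ is the target of just one turned meeting, the one in which it is drained. The cycle therefore contains that meeting.

   We trace predecessors from it. Its source is a carrier, and its only predecessor is the meeting in which $Q_k$ fills that carrier. Before the midpoint, $Q_k$ is a target only in $\mathrm{Open}(Q_{k-1},Q_k,R)$, so the next predecessor is the meeting in which $Q_k$ is filled. The predecessor of that is the meeting in which $Q_{k-1}$ fills the carrier of this operation.

   Continuing in this way, we find that $Q_k,Q_{k-1},\dots,Q_0$ all occur as sources in the cycle. They contain $2k+2$ indices, so Theorem 1 gives (i).

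6. Part 4 provides a null run with $E_N=E_0$ and all angles at most $\theta$ in modulus. Such a run survives a cyclic shift, by periodicity. It also survives an interchange of neighbouring disjoint pairs, because their rotations commute and neither changes the other's rotated element. Lemma 1(b) gives (iii). $\square$

**Corollary.** *None of the following properties of a cyclic ordering is equivalent to the avoidance of finitely many subsequences:*

*(a) The ordering does not stall.*

*(b) The ordering is weakly equivalent to one that does not stall.*

*(c) The Jacobi method converges to a diagonal matrix for every symmetric matrix and every choice of admissible angles.*

*Proof.* Every contracting ordering has all three properties. Suppose that one of them were characterized by a finite list, whose members involve at most $k$ indices each.

The ordering of Theorem 3 lacks that property, so it contains a member of the list. Its restriction to the indices involved contains the same member. That restriction is contracting, which is a contradiction. $\square$

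We close with the scope of these results. Theorem 2, Theorem 3(iii) and parts (a) and (b) of the corollary concern the standard rule in exact arithmetic. Theorem 3(ii) and part (c) use the freedom of choosing an angle when $a_{ij}=0$ and $a_{ii}=a_{jj}$. We do not claim that the standard rule, in exact arithmetic, fails to converge for these orderings.

It does fail under arbitrarily small errors. At step $t$ of the periodic process, add
$$\varepsilon_t\begin{pmatrix}\cos2\phi_t&\sin2\phi_t\\ \sin2\phi_t&-\cos2\phi_t\end{pmatrix},\qquad\varepsilon_t>0,$$
to the $2\times2$ submatrix about to be rotated. The standard rule then selects $\phi_t$ and leaves $\operatorname{diag}(\varepsilon_t,-\varepsilon_t)$, which a second error removes. The sum of the $\varepsilon_t$ may be as small as we please. A failure of a cyclic Jacobi method through rounding errors was reported by Brodlie and Powell [5]. Theorem 3 shows that failure under small errors can occur even when all restrictions of an ordering up to any prescribed size are contracting.
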